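\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}

\title[Rate of filter stability for noise free dynamics]{The Small Noise Rate of Filter Stability on Hyperbolic Attractors, and a Speed Limit for Noise Free Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The optimal filter for a noise free uniformly hyperbolic system is known to forget its prior exponentially fast. We identify the rate in the limit of small Gaussian observation noise $\sigma$. The rate is measured in Wasserstein distance, in the worst case over Lipschitz priors, and the observation function is assumed to separate orbits. For a transitive hyperbolic attractor of a $C^3$ diffeomorphism, with the signal distributed by the SRB measure, the rate converges as $\sigma\to0$ to the smallest absolute value of a Lyapunov exponent. With no hyperbolicity, the same number is an asymptotic upper bound on the rate for every ergodic measure that satisfies Pesin's entropy formula. For a sampled flow with such a measure, not concentrated at an equilibrium, the rate therefore tends to zero as the observations improve. On hyperbolic attractors of flows it is at most $e^{-c/\sigma^2}$.
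\end{abstract}

\keywords{Nonlinear filter; Noise free; Stability; Lyapunov exponents; Small noise limit}

\maketitle

\section{Introduction}\label{S1}

A filter is stable if it forgets the prior with which it was started \cite{OP}. The speed of forgetting determines how long a record of observations is needed before the output can be trusted. For signals driven by noise, accurate observations can make this speed arbitrarily large. For instance, Atar and Zeitouni \cite{AZ} showed that for an ergodic finite state signal, observed through a one-to-one function in noise of size $\sigma$, the exponential rate grows like $\sigma^{-2}$.

In data assimilation the signal is often modelled as deterministic, and the linear theory then suggests a different picture. Reddy, Apte and Vadlamani \cite{RAV} proved that the noise free Kalman-Bucy filter is stable under observability alone, and treated a class of non-Gaussian priors. They pointed out that their method gives no exponential rate, and they recalled the relation, found in \cite{GGACJ,BGACGJ}, between the filter covariance and the Lyapunov exponents. A scalar example shows what to expect. If $x_{k+1}=e^{\lambda}x_k$ is observed directly and the prior is Gaussian with variance $P$, an error in the prior mean is multiplied at time $n$ by
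\[
\frac{e^{\lambda n}}{1+P\sigma^{-2}\sum_{k\le n}e^{2\lambda k}}=e^{-|\lambda|n+o(n)},
\]
whatever the value of $\sigma$. Linearisation thus predicts that a system with Lyapunov exponents $\lambda_i$ forgets at the rate
\[
\lambda_*:=\min_i|\lambda_i| .
\]

It is not clear that this prediction says anything about the nonlinear filter. The rate is defined by letting $n\to\infty$ at fixed $\sigma$. In that limit a hyperbolic orbit cannot be recovered from the data \cite{LN}, so the posterior does not stay in the region where one linearisation is valid. For nonlinear noise free signals, stability was proved by Reddy and Apte \cite{RA} under a strong observability condition and without a rate. Exponential stability was proved by Br\"ocker and Del Magno \cite{BD} for expanding maps, and by Olja\v{c}a, Kuna and Br\"ocker \cite{OKB} for hyperbolic attractors. The last paper is the closest to ours. Its cone method gives a positive rate but does not identify it.

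We show that the linear prediction is correct on hyperbolic attractors. If the observations separate orbits, the worst case rate over Lipschitz priors converges to $\lambda_*$ as $\sigma\to0$ (Theorem~\ref{thm:exact}). One half of this result needs no hyperbolicity. Let $\kappa$ be the sum of the positive exponents minus the rate at which the data deliver information about the initial state. Whenever $\kappa$ is below an explicit threshold, the rate of stability is at most $\lambda_*+C_*\kappa$ (Theorem~\ref{thm:limit}). For observable systems satisfying Pesin's formula, $\kappa\to0$ with the noise (Theorem~\ref{thm:small}). Since flows have a zero exponent, the missing exponential rate in \cite{RAV} has a nonlinear counterpart: for such flows, the time scale of forgetting diverges as the observations become accurate.

The paper is organised as follows. Section~\ref{S2} describes the model and defines the rate. Section~\ref{S3} proves the general speed limit, and Section~\ref{S4} evaluates it for small noise. Section~\ref{S5} shows that it is attained on hyperbolic attractors.

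\section{Problem setup}\label{S2}

Let $M$ be a complete connected Riemannian manifold of dimension $d$, and let $f:M\to M$ be a $C^3$ diffeomorphism. A flow observed at regular intervals is included by taking its time-$\tau$ map. Let $D$ be a compact set with $f(D)\subset\operatorname{int}D$, where $D=M$ is allowed if $M$ is closed. Put $\Lambda:=\bigcap_{n\ge0}f^n(D)$.

Let $\mu$ be an $f$-ergodic probability measure on $\Lambda$, with Lyapunov exponents $\lambda_1\ge\dots\ge\lambda_d$. We write $\chi:=\sum_i\max(\lambda_i,0)$. We denote by $g$ the smallest gap between distinct exponents, with $g:=1$ if they are all equal.

The signal and the observations are
\[
x_k=f^k(x_0),\qquad x_0\sim\mu,\qquad y_k=h(x_k)+\sigma w_k .
\]
Here $h\in C^2(M,\mathbb R^p)$, and the $w_k$, $k\in\mathbb Z$, are independent standard Gaussian vectors, independent of $x_0$. Let $Z_n(z)$ be the density of $(y_0,\dots,y_n)$ given $x_0=z$, evaluated at the observed values. With $e_k:=h(f^kz)-h(x_k)$,
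\begin{equation}\label{lik}
\log\frac{Z_n(z)}{Z_n(x_0)}=\sum_{k=0}^n\Big(\frac{\langle e_k,w_k\rangle}{\sigma}-\frac{|e_k|^2}{2\sigma^2}\Big).
\end{equation}
The filter started from a prior density $\rho$, which need not be normalised, is
\[
\pi_n^\rho(F):=\frac1{N_n^\rho}\int F(f^nz)Z_n(z)\rho(z)\,d\vol(z),\qquad N_n^\rho:=\int Z_n\rho\,d\vol .
\]

Write $\|\cdot\|_{\Lip}$ for the supremum norm plus the Lipschitz constant. Let $\mathcal P_L$ be the set of $\rho\ge0$ supported in $D$, with $\|\rho\|_{\Lip}\le L$ and $\rho\ge1/L$ on $\Lambda$. Fix a smooth probability density $\rho_0$ supported in $D$ and positive on $\Lambda$. Fix any $L$ so large that $\rho_0(1+G)\in\mathcal P_L$ whenever $G\ge0$ and $\|G\|_{\Lip}\le1$.

\begin{defn}
Let $W_1$ be the Wasserstein distance, dual to the $1$-Lipschitz functions. The \emph{memory} of the filter and its lower and upper \emph{rates of stability} are
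\[
\Delta_n:=\sup_{\rho,\rho'\in\mathcal P_L}W_1(\pi_n^\rho,\pi_n^{\rho'}),\qquad
\gamma^-:=\liminf_{n\to\infty}\frac{-\log\Delta_n}{n},\qquad
\gamma^+:=\limsup_{n\to\infty}\frac{-\log\Delta_n}{n}.
\]
The \emph{information deficit} is
\[
\kappa:=\chi-\liminf_{n\to\infty}\frac1n\log\frac{Z_n(x_0)}{N_n^{\rho_0}} .
\]
\end{defn}

Clearly $0\le\gamma^-\le\gamma^+$. We will see that $\kappa\ge0$ almost surely. The following assumptions are used only where they are named.

\begin{asu}[Observability]\label{obs}
For distinct $z,z'\in\Lambda$ there is $k\ge0$ with $h(f^kz)\ne h(f^kz')$.
\end{asu}

\begin{asu}[Pesin's formula]\label{pesin}
The Kolmogorov-Sinai entropy of $\mu$ equals $\chi$.
\end{asu}

\begin{asu}[Hyperbolic attractor]\label{hyp}
The set $\Lambda$ is uniformly hyperbolic for $f$, has a dense orbit and is not a periodic orbit. The measure $\mu$ is its SRB measure.
\end{asu}

Assumption~\ref{pesin} holds for invariant volumes and, more generally, for SRB measures \cite{LS}. In particular it follows from Assumption~\ref{hyp}.

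\section{A speed limit in the case of general dynamics}\label{S3}

In this section none of the three assumptions is needed, and $\sigma>0$ is arbitrary.

\begin{thm}\label{thm:limit}
Let $C_*:=4+2(\lambda_1-\lambda_d)/g$. Almost surely on the event $\{\kappa<g/4\}$,
\[
\gamma^+\le\lambda_*+C_*\kappa .
\]
\end{thm}

\begin{remark}
The orbits that closely follow the true one retain memory as in the linear theory. Their posterior mass, however, may be as small as $e^{-\kappa n}$, and the remaining orbits might cancel their contribution. We exclude this by a counting argument that uses no information about the remaining orbits.
\end{remark}

\subsection{Slicing a tube around the true orbit}

\begin{lem}\label{lem:slab}
Let $0<\kappa'<g/4$ and $\eps>0$. There is $\eta>0$ such that the following holds for $\mu$-almost every $x_0$ and all large $n$. With $K:=\lceil e^{\kappa'n}\rceil$, there are compact sets $\Gamma_1,\dots,\Gamma_K\subset M$ such that:
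\begin{enumerate}
\item[(i)] $\dist(f^kz,x_k)\le e^{-\eta n}$ for $z\in\Gamma_i$ and $0\le k\le n$;
\item[(ii)] $\vol(\Gamma_i)\ge K^{-1}e^{-(\chi+\eps)n}$;
\item[(iii)] $\dist(\Gamma_i,\Gamma_j)\ge a$ and $\dist(f^n\Gamma_i,f^n\Gamma_j)\ge b$ for $i\ne j$.
\end{enumerate}
If $-\lambda_*$ is an exponent, then
\[
a=e^{-((C_*-3)\kappa'+\eps)n},\qquad b=e^{-(\lambda_*+\kappa'+\eps)n}.
\]
Otherwise these two values are interchanged.
\end{lem}

\begin{proof}
Take $\eta<\min(\kappa'/10,g/8)$, small compared with $\eps$. In exponential charts at $x_k$ and $x_{k+1}$, the map $f$ reads $v\mapsto A_kv+R_k(v)$, where $A_k=Df(x_k)$.

The Oseledets-Pesin reduction theorem \cite{BP} gives inner products on the spaces $T_{x_k}M$ with three properties. The Oseledets subspaces are orthogonal. On the subspace of exponent $\lambda_i$, the map $A_k$ multiplies lengths by factors in $[e^{\lambda_i-\eta},e^{\lambda_i+\eta}]$. For large $n$ and $0\le k\le n$, the new norms differ from the Riemannian ones by a factor of at most $e^{2\eta n}$. We use these norms, so that $\|DR_k(v)\|\le e^{7\eta n}|v|$.

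Suppose first that $\lambda:=-\lambda_*$ is an exponent. Write $v=(v^s,v^c,v^u)$, according as the exponent is less than, equal to or greater than $\lambda$. Let $d_s,d_c,d_u$ be the dimensions. The $s$-exponents are at most $\lambda-g$. The $u$-exponents are exactly the positive ones, and they are at least $|\lambda|$. Put
\[
t:=\lceil2\kappa'n/g\rceil\le n/2,\qquad \alpha_k:=e^{\lambda\min(k,n-k)},\qquad r:=e^{-9\eta n},\qquad r':=e^{-11\eta n}.
\]
The \emph{tube} is the set of orbits $(v_k)_{0\le k\le n}$ with $|v_k|\le r\alpha_k$ for all $k$. These orbits satisfy (i).

\emph{Existence of orbits.} Prescribe $v_0^s$, $v_t^c$ and $v_n^u$ in the centred cubes of half-widths $r'$, $r'\alpha_t$ and $r'$. Write the orbit equation by variation of constants. We solve the $s$-component forward from time $0$, the $u$-component backward from time $n$, and the $c$-component in both directions from time $t$.

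Every linear propagator from a time $j$ to a time $k$ that occurs has norm at most $e^{\eta n}\alpha_k/\alpha_j$. For the backward $c$-propagator this holds because $k\le j\le t\le n/2$. For the others it follows from $e^{\lambda|k-j|}\le\alpha_k/\alpha_j$. So the variation of constants map sends sequences with $|v_k|\le r\alpha_k$ to sequences bounded by
\[
Ce^{\eta n}\big(r'+ne^{7\eta n}r^2\big)\alpha_k\le r\alpha_k .
\]
By Brouwer's theorem, the tube contains an orbit with the prescribed data.

Divide $[-r'\alpha_t,r'\alpha_t]$ into $2K$ equal closed intervals and keep every second one. Let $\Gamma_i$ consist of the initial points of those orbits in the tube for which the first coordinate of $v^c_t$ lies in the $i$th interval kept.

\emph{Volume.} The image of $\Gamma_i$ under $v_0\mapsto(v_0^s,v_t^c,v_n^u)$ contains a box of volume at least $(r')^de^{d_c\lambda t}/K$. In the tube, the derivative of each step is within $e^{-2\eta n}$ of $A_k$. The Jacobian of this map is therefore at most
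\[
\big\|\wedge^{d_c+d_u}Df^t(v_0)\big\|\,\big\|\wedge^{d_u}Df^{n-t}(v_t)\big\|\le e^{d_c\lambda t+\chi n+2d\eta n},
\]
where we bound the exterior powers one step at a time. The area formula gives (ii).

\emph{Separation.} The difference $\xi_k$ of two orbits in the tube satisfies $\xi_{k+1}=(A_k+E_k)\xi_k$ with $\|E_k\|\le e^{-2\eta n}$. If $|\xi^s_k|\le|\xi_k^{cu}|$, the same inequality holds at time $k+1$, and $|\xi^{cu}_{k+1}|\ge e^{\lambda-2\eta}|\xi_k^{cu}|$. If not, then $|\xi^s_{k+1}|\le e^{\lambda-g+2\eta}|\xi^s_k|$.

For orbits starting in different sets $\Gamma_i$ we have $|\xi_t^{cu}|\ge r'e^{\lambda t}/K$. If $|\xi^s_t|>|\xi^{cu}_t|$, then this inequality also holds at all earlier times, and the choice of $t$ gives
\[
|\xi_t^{cu}|<2re^{(\lambda-g+2\eta)t}<r'e^{\lambda t}/K .
\]
This is a contradiction. Hence $|\xi_n|\ge r'e^{(\lambda-2\eta)n}/K$. Also,
\[
|\xi_0|\ge e^{-(\lambda_1+2\eta)t}|\xi_t|\ge r'e^{-(\lambda_1-\lambda_d+2\eta)t}/K .
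\]
These two bounds give (iii).

If $-\lambda_*$ is not an exponent, apply the same construction to the inverse maps, from time $n$ to time $0$. Their exponents are the $-\lambda_i$, whose positive parts sum to $\chi-\sum_i\lambda_i$. We obtain sets at time $n$ and pull them back by $f^n$. In the tube this multiplies volumes by $\exp(-n\sum_i\lambda_i+O(\eta n))$. So (i)--(iii) hold, with $a$ and $b$ interchanged.
\end{proof}

By (i) and \eqref{lik}, almost surely $Z_n(z)/Z_n(x_0)\to1$ uniformly on $\bigcup_i\Gamma_i$. Summing (ii) over $i$, we find that almost surely, for every $L$ and $\eps>0$,
\begin{equation}\label{evid}
\inf_{\rho\in\mathcal P_L}N_n^\rho\ge Z_n(x_0)e^{-(\chi+\eps)n}\qquad\text{for all large }n .
\end{equation}
In particular $\kappa\ge0$.

\subsection{Lower bound on the memory}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Choose positive rationals $\eps,\kappa'$ with $\kappa+2\eps<\kappa'<g/4$, and apply Lemma~\ref{lem:slab}. Let $\mathsf E$ and $\Cov$ refer to the posterior law $Z_n\rho_0\,d\vol/N_n^{\rho_0}$ of the initial state. For large $n$, each $\Gamma_i$ has posterior mass at least
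\[
cK^{-1}e^{-(\kappa+2\eps)n}\ge2K^{-2}.
\]
Define
\[
G_i:=\big(1-2\dist(\cdot,\Gamma_i)/a\big)_+,\qquad F_i:=\big(1-2\dist(\cdot,f^n\Gamma_i)/b\big)_+ .
\]
Then $\mathsf E[G_i\cdot F_i\circ f^n]\ge2K^{-2}$ for every $i$. By (iii), $\sum_iG_i\le1$ and $\sum_iF_i\le1$. The Cauchy-Schwarz inequality gives
\[
\sum_{i=1}^K\big(\mathsf E[G_i]\,\mathsf E[F_i\circ f^n]\big)^{1/2}\le1 .
\]
So for some $i$ the product of the two expectations is at most $K^{-2}$. For this $i$,
\begin{equation}\label{cov}
\Cov(G_i,F_i\circ f^n)\ge K^{-2}.
\end{equation}
For bounded $G\ge0$, Bayes' formula gives
\begin{equation}\label{bayes}
\pi_n^{\rho_0(1+G)}(F)-\pi_n^{\rho_0}(F)=\frac{\Cov(G,F\circ f^n)}{1+\mathsf E[G]} .
\end{equation}
Taking $G=aG_i/3$ and $F=bF_i/2$, we get $\Delta_n\ge ab/(12K^2)$ for all large $n$. Thus $\gamma^+\le\lambda_*+C_*\kappa'+2\eps$. Now let $\eps\downarrow0$ and $\kappa'\downarrow\kappa$.
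\end{proof}

The prior used in this proof depends on $n$ and on the data. When $-\lambda_*$ is an exponent, as it is for flows and for symplectic maps, a fixed pair of smooth priors suffices.

\begin{prop}\label{prop:fixed}
Suppose that $-\lambda_*$ is an exponent, and let $r\ge1$ be an integer. For every $\sigma$ there is a non-random $C^r$ prior $\rho_1\in\mathcal P_L$ such that, almost surely on $\{\kappa<g/4\}$,
\[
\liminf_{n\to\infty}\frac1n\log W_1(\pi_n^{\rho_0},\pi_n^{\rho_1})\ge-\lambda_*-\big(3+(d+r+1)C_*\big)\kappa .
\]
\end{prop}

\begin{proof}
For each $l\ge1$, take a smooth partition of unity $(\varphi_{l,j})_j$ on $D$ with at most $C2^{dl}$ elements. We require bounded overlap, supports of diameter at most $2^{-l}$, and $C^r$ norms at most $C2^{rl}$. Put
\[
G:=c\sum_{l,j}2^{-(r+1)l}U_{l,j}\varphi_{l,j},
\]
where the $U_{l,j}$ are independent and uniform on $[0,1]$. Then $G\in C^r$, and $\|G\|_{\Lip}\le1$ if $c$ is small.

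Fix the signal and the noise. In \eqref{cov}, let $l$ be the least integer with $2^{-l}\le a/(8K^2)$, so that $2^l\le e^{(C_*\kappa'+\eps)n}$ for large $n$. On $D$, the function $G_i$ is within $1/(4K^2)$ of a combination of the $\varphi_{l,j}$ with coefficients in $[0,1]$. Hence $\Cov(\varphi_{l,j},F_i\circ f^n)\ge c'2^{-dl}K^{-2}$ for some $j$. Conditioning on all the uniform variables except $U_{l,j}$, we see that
\[
|\Cov(G,F_i\circ f^n)|\ge n^{-2}2^{-(d+r+1)l}K^{-2}
\]
with probability $1-O(n^{-2})$. By the Borel-Cantelli lemma and \eqref{bayes}, the claim holds for almost every $G$, with $\rho_1=\rho_0(1+G)$. Fubini's theorem then provides a non-random $G$.
\end{proof}

\section{Small noise analysis}\label{S4}

We now show that the information deficit vanishes with the noise.

\begin{thm}\label{thm:small}
Suppose that Assumptions~\ref{obs} and \ref{pesin} hold.
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is $\sigma_0>0$ such that, for each $\sigma<\sigma_0$, almost surely $\kappa\le\eps$ and $\gamma^+\le\lambda_*+\eps$.
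\item[(b)] Suppose also that $f$ is the time-$\tau$ map of a smooth flow, that $\Lambda$ is a transitive hyperbolic attractor of the flow without equilibria, and that $\mu$ is its SRB measure. Then there is $c>0$ such that, for each small $\sigma$, almost surely $\gamma^+\le e^{-c/\sigma^2}$.
\end{enumerate}
\end{thm}

\begin{remark}
If $\mu$ has a zero exponent, part (a) already determines the limit: $\gamma^\pm\to0$. An example is the sampled classical Lorenz system, whose SRB measure exists and is mixing \cite{Tu,LMP}, with any $h$ satisfying Assumption~\ref{obs}. By Proposition~\ref{prop:fixed}, this slow forgetting is seen by a fixed pair of $C^r$ priors.
\end{remark}

Let $B_n(z,\delta)$ be the set of $z'\in\Lambda$ with $\dist(f^kz,f^kz')\le\delta$ for $0\le k\le n$. The function $\liminf_n-\frac1n\log\mu(B_n(z,\delta))$ does not increase along orbits. By ergodicity it is almost everywhere equal to a constant $H(\delta)$. The Brin-Katok theorem \cite{BK} states that $H(\delta)$ tends to the entropy of $\mu$ as $\delta\to0$. The next lemma uses a change of measure familiar from converses to coding theorems \cite{VH}.

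\begin{lem}\label{lem:info}
Suppose that Assumption~\ref{obs} holds, and let $\delta>0$. There is $c>0$ such that the following is true for all small $\sigma$. For any non-random probability densities $Q_n$ on $\mathbb R^{p(n+1)}$, almost surely
\[
\liminf_{n\to\infty}\frac1n\log\frac{Z_n(x_0)}{Q_n(y_0,\dots,y_n)}\ge H(\delta)-e^{-c/\sigma^2}.
\]
\end{lem}

\begin{proof}
By compactness, there are $\ell$ and $c_0>0$ such that, for $z,z'\in\Lambda$,
\begin{equation}\label{sep}
\dist(z,z')\ge\delta/2\quad\Longrightarrow\quad\sum_{0\le j<\ell}|h(f^jz)-h(f^jz')|^2\ge4c_0^2 .
\end{equation}
Let $\tilde x_k\in\Lambda$ be a measurable least squares estimate of $x_k$ from $y_k,\dots,y_{k+\ell-1}$. By \eqref{sep}, $\dist(\tilde x_k,x_k)<\delta/2$ unless $\sigma^2\sum_{j<\ell}|w_{k+j}|^2\ge c_0^2$. For small $\sigma$, the latter event has probability $\beta\le e^{-c_0^2/(4\sigma^2)}$.

Fix $\eps>0$ and write $y=(y_0,\dots,y_n)$. Let $S_n(y)$ be the set of $z\in\Lambda$ such that $\mu(B_n(z,\delta))\le e^{-(H(\delta)-\eps)n}$, and such that $\dist(f^kz,\tilde x_k)<\delta/2$ for all but at most $2\beta n$ of the times $0\le k\le n-\ell$. By the ergodic theorem, almost surely $x_0\in S_n(y)$ for all large $n$.

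Fix a finite cover of $\Lambda$ by sets of diameter at most $\delta$. Classify the points of $S_n(y)$ by their exceptional times, and by the elements of the cover visited at those times and at the last $\ell$ times. For large $n$ there are at most $e^{\beta'n}$ classes, where $\beta'=O(\beta\log(1/\beta))$. Each class lies in $B_n(z,\delta)$ for any of its points $z$. Hence $\mu(S_n(y))\le e^{(\beta'+\eps-H(\delta))n}$. With $A:=H(\delta)-\beta'-2\eps$,
\[
\mathbb P\big(x_0\in S_n(y),\ Z_n(x_0)\le e^{An}Q_n(y)\big)\le e^{An}\int\mu(S_n(y))\,Q_n(y)\,dy\le e^{-\eps n}.
\]
The Borel-Cantelli lemma completes the proof, since $\eps$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Lemma~\ref{lem:info} with $Q_n=N_n^{\rho_0}$ gives $\kappa\le\chi-H(\delta)+e^{-c/\sigma^2}$. By Assumption~\ref{pesin}, $H(\delta)\to\chi$ as $\delta\to0$. So (a) follows from Theorem~\ref{thm:limit}.

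In case (b), $\lambda_*=0$. For a fixed small $\delta$, the Gibbs property of the SRB measure \cite{BR,FH} gives
\[
\mu(B_n(z,\delta))\le C\,\big|\det Df^n|_{E^u(z)}\big|^{-1}.
\]
Thus $H(\delta)\ge\chi$ and $\kappa\le e^{-c/\sigma^2}$. Theorem~\ref{thm:limit} gives the claim, with a smaller $c$.
\end{proof}

\section{The exact rate in the case of hyperbolic attractors}\label{S5}

We come to the main result.

\begin{thm}\label{thm:exact}
Suppose that Assumptions~\ref{obs} and \ref{hyp} hold. For every $\eps>0$ there is $\sigma_0>0$ such that, for each $\sigma<\sigma_0$, almost surely
\[
\lambda_*-\eps\le\gamma^-\le\gamma^+\le\lambda_*+\eps .
\]
\end{thm}

\begin{remark}
The conclusion also holds for $\vol$-almost every true initial state in $D$. Such a state lies on the stable manifold of a $\mu$-typical point, and by the Cameron-Martin theorem the two points generate equivalent laws for the observations. We do not prove the lower bound on $\gamma^-$ for non-uniformly hyperbolic systems.
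\end{remark}

The upper bound is Theorem~\ref{thm:small}(a). For the lower bound we take two independent samples from a posterior. They share the symbolic itinerary of the true orbit on most long blocks of time, and the pieces between these blocks can be exchanged. The choices of exchange form a weakly coupled spin chain, whose correlations we estimate. Exchanging clusters between two samples is an idea from disagreement percolation \cite{vdB}. We use the standard theory of hyperbolic attractors, Markov partitions and stable holonomies, as in \cite{Bo,BP}.

Fix $\eps<\min(\lambda_*,1)/20$. The constants $C$ and $\theta\in(0,1)$ below may depend on $\eps$, but not on $\sigma$ or $n$.

\subsection{Coding the prior}

Let $\hat f(x,E):=(fx,Df_xE)$ be the induced $C^2$ map on the bundle $\hat M$ of tangent planes of dimension $\dim E^u$. The points $\hat x:=(x,E^u(x))$, $x\in\Lambda$, form a hyperbolic set for $\hat f$. Its stable bundle $\hat E^s$ is the preimage of $E^s$. The exponents on $\hat E^s$ are the numbers $\lambda_i$ and $\lambda_i-\lambda_j$ with $\lambda_i<0<\lambda_j$, so they are all at most $-\lambda_*$. By the subadditive ergodic theorem, we can fix $T$ such that the continuous functions
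\[
\psi^s(x):=\frac1T\log\big\|D\hat f^T|_{\hat E^s(\hat x)}\big\|,\qquad
\psi^u(x):=\frac1T\log\big\|(Df^T|_{E^u(x)})^{-1}\big\|
\]
both have $\mu$-mean at most $-\lambda_*+\eps$.

Let $\delta_0>0$ be small, depending on $T$ and $\eps$. Take a Markov partition of $\Lambda$ whose rectangles have lifts of diameter much less than $\delta_0$. Almost surely $x_0$ has a unique two-sided code, which we call the \emph{true code}.

Cover $\Lambda$ by finitely many small charts, each foliated by flat discs $W$ that are $C^1$-close to a local unstable manifold. A partition of unity and Fubini's theorem give a neighbourhood $U$ of $\Lambda$ and a finite measure $\nu$ on these discs such that
\begin{equation}\label{disint}
\int\varphi\,d\vol=\int\!\!\int_W\varphi\,\zeta_W\,d\vol_W\,d\nu(W)\qquad\text{for $\varphi$ supported in }U .
\end{equation}
The functions $\zeta_W\ge0$ are uniformly Lipschitz and vanish in a uniform neighbourhood of $\partial W$.

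We may assume that the priors are supported in $U$. Indeed, after a fixed number of steps they are, and they then belong to $\mathcal P_{L'}$ for a finite random $L'$. Our estimate will hold for all values of $L$ simultaneously.

Project each $W$ along stable manifolds into a nearby $\mu$-typical unstable leaf. We call the image $z^*\in\Lambda$ of $z\in W$ its \emph{shadow}. The \emph{code} of $z$ is the sequence of symbols of $z^*$ at times $k\ge0$.

Fixing the symbols of $z^*$ at all times $k\le k_0$, including negative times, partitions $W$ into \emph{tiles}, up to a null set. We retain the tiles that meet the support of $\zeta_W$. If $k_0$ is large they avoid $\partial W$. Every admissible continuation of the first $k_0+1$ symbols of such a tile is then the code of exactly one of its points.

Let $\Omega$ be the disjoint union of the retained tiles, with the finite measure $\mathfrak m:=\int\vol_W\,d\nu(W)$. For $z\in\Omega$ put $z_k:=f^kz$ and $\hat z_k:=\hat f^k(z,T_zW)$. If the charts are small enough, the following standard facts hold.
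\begin{enumerate}
\item[(F1)] We have $\dist(z_k,f^kz^*)\le C\theta^k$. The point $\hat z_k$ is within $\delta_0$ of every point in the lift of the rectangle named by the $k$th symbol of $z$.
\item[(F2)] If the codes of $z,z'$ agree from time $t$ on, then $\hat z_k,\hat z'_k$ lie on one local stable manifold of $\hat f$ for $k\ge t$.
\item[(F3)] If $z,z'$ are in one tile and their codes agree before time $t$, then for $k<t$ the points $z_k,z'_k$ lie in a small disc in $f^kW$. This disc is nearly tangent to $E^u$ and has uniformly bounded curvature. In particular $\dist(\hat z_k,\hat z_k')\le C\dist(z_k,z_k')$.
\item[(F4)] Let $z\mapsto z'$ replace a given tile and initial word by another tile and an initial word of the same length and with the same last symbol, keeping the rest of the code. Up to iterates of $f$, this map is a stable holonomy. It is absolutely continuous, with Jacobian $\prod_{k\ge0}\mathcal J(\hat z_k)/\mathcal J(\hat z'_k)$, where $\mathcal J(x,E):=|\det Df_x|_E|$.
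\end{enumerate}
We combine this Jacobian with the likelihood in the $C^2$ functions
\[
V_k(x,E):=-\log\mathcal J(x,E)-\mathbf 1_{k\le n}\frac{|y_k-h(x)|^2}{2\sigma^2}.
\]
Near the lifted attractor, their first and second derivatives are bounded by $C\sigma^{-2}(1+\sigma|w_k|)$.

\subsection{Good blocks}

Choose a small $\delta_1>0$ and a non-empty relatively open set $O\subset\Lambda$ at distance more than $\delta_1$ from all rectangles but one. Since $\mu$ has full support, $\mu(O)>0$. Put $B:=\lceil(\log\sigma)^2\rceil$. A block of times $[t,t+B)$ is \emph{good} if:
\begin{enumerate}
\item[(G1)] $\sigma|w_k|\le1+|k-t|$ for all $k\in\mathbb Z$;
\item[(G2)] $\sum_{j=k}^{l-1}\psi(x_j)\le-\lambda_*(l-k)+2\eps B$ for $\psi\in\{\psi^s,\psi^u\}$ and all $t\le k\le l\le t+B$;
\item[(G3)] the true orbit visits $O$ during $[t-B,t)$ and during $[t+B,t+2B)$.
\end{enumerate}
The probability of each condition tends to one as $\sigma\to0$. This follows from Gaussian tails for (G1), and from the ergodic theorem for (G2) and (G3).

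The process $(x_k,w_k)$ is ergodic. Averaging over the $B$ possible offsets of a grid of blocks, we obtain the following for small $\sigma$. Almost surely, for all large $n$, there is a family $\mathcal G_n$ of at least $(1-2\eps)n/B$ disjoint good blocks in $[B,n-B]$.

Let $\Omega_n'$ be the set of $z\in\Omega$ whose code differs from the true code on more than $\eps n/B$ of the blocks in $\mathcal G_n$.

\begin{lem}\label{lem:ld}
For small $\sigma$, almost surely $\int_{\Omega_n'}Z_n\,d\mathfrak m\le Z_n(x_0)e^{-(\chi+\lambda_*)n}$ for all large $n$.
\end{lem}

\begin{proof}
Let $[t,t+B)\in\mathcal G_n$, and suppose that $\dist(f^kz^*,x_k)<\delta_1$ throughout $[t-B,t+2B)$. We claim that $z$ has the true code on the block. At the two visits in (G3), the symbols of $z$ and $x_0$ coincide. Between these visits, replace the true code by the code of $z$. The resulting sequence is admissible, and it codes an orbit that stays within $\delta_0+\delta_1$ of the true orbit at all times. By expansivity this is the true orbit. The claim follows from the uniqueness of the true code.

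So for $z\in\Omega'_n$ there are at least $\eps n/(3B)$ times $k\le n$ with $\dist(f^kz^*,x_k)\ge\delta_1$. By (F1), and \eqref{sep} with $\delta=2\delta_1$, we get $\sum_{k\le n}|e_k|^2\ge cn/B$ for large $n$. Here $c>0$ does not depend on $\sigma$. Then \eqref{lik} gives, for large $n$,
\[
\log\frac{Z_n(z)}{Z_n(x_0)}\le\sum_{k=0}^n\Big(|w_k|^2-\frac{|e_k|^2}{4\sigma^2}\Big)\le\Big(p+1-\frac{c}{4B\sigma^2}\Big)n .
\]
Since $B\sigma^2\to0$, the lemma follows.
\end{proof}

\subsection{Interaction across good blocks}

Fix $m$ blocks of $\mathcal G_n$ and call them \emph{cuts}. They divide the remaining times $k\ge0$ into \emph{stretches} numbered $0,\dots,m$, some of which may be empty. In this subsection all points have the true code on every cut.

For an interval $J$ of times, let $t(J)$ be the number of its times that lie in cuts, and let $c(J)$ be the number of cuts it meets. Put
\[
\mathcal E(J):=e^{-\lambda_*t(J)+4\eps Bc(J)}\,\theta^{|J|-t(J)},\qquad q:=e^{-(\lambda_*-9\eps)B}.
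\]

\begin{lem}\label{lem:contr}
Let $\sigma$ be small, and write $d_k:=\dist(\hat z_k,\hat z_k')$. In the situation of \textup{(F2)}, $d_l\le C\mathcal E([k,l))\,d_k$ for $t\le k\le l$. In the situation of \textup{(F3)}, $d_k\le C\mathcal E([k,l))\,d_l$ for $k\le l<t$. Both bounds also hold with $\theta^{l-k}$ in place of $\mathcal E([k,l))$.
\end{lem}

\begin{proof}
The last assertion is uniform hyperbolicity. Consider (F2). At a time $j$ in a cut, both lifted points are within $\delta_0$ of $\hat x_j$, and the chord joining them is nearly parallel to $\hat E^s(\hat x_j)$. If $\delta_0$ is small, it follows that
\[
\log(d_{j+T}/d_j)\le T(\psi^s(x_j)+\eps).
\]
Let $[k,l)$ lie in one cut, and sum this over $k\le j<l$. The ratios $d_{j+1}/d_j$ are bounded above and below, so the left side sums to $T\log(d_l/d_k)+O(T^2)$. By (G2),
\[
\log(d_l/d_k)\le-\lambda_*(l-k)+3\eps B+C .
\]
For a general interval, multiply these bounds with the uniform bounds on the stretches. Since $B\to\infty$, the remaining factor $e^{\eps B}$ per cut absorbs the constants. The case (F3) is the same, using $\psi^u$ and distances in $M$.
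\end{proof}

The next estimate is the source of the sharp rate.

\begin{lem}\label{lem:four}
Let $\sigma$ be small, and let $J=[t,t')$ be the interval between stretches $i<j$. Let $z^{11},z^{12},z^{21},z^{22}$ be points of $\Omega$ with the following properties. For each $\alpha$, the points $z^{\alpha1},z^{\alpha2}$ lie in one tile and have the same code before time $t'$. For each $\beta$, the points $z^{1\beta},z^{2\beta}$ have the same code from time $t$ on. Then
\[
\sum_{k\ge0}\big|V_k(\hat z^{11}_k)-V_k(\hat z^{12}_k)-V_k(\hat z^{21}_k)+V_k(\hat z^{22}_k)\big|\le q^{\,j-i}.
\]
\end{lem}

\begin{proof}
Put
\[
s_k:=\max_\beta\dist(\hat z_k^{1\beta},\hat z_k^{2\beta}),\qquad
u_k:=\max_\alpha\dist(\hat z_k^{\alpha1},\hat z_k^{\alpha2}),\qquad
\mathcal E':=e^{4\eps B}\mathcal E(J).
\]
For $k\in J$, Lemma~\ref{lem:contr} gives $s_k\le C\mathcal E([t,k))$ and $u_k\le C\mathcal E([k,t'))$. At most one cut meets both intervals. Hence
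\begin{equation}\label{su}
u_t+s_{t'-1}+\max_{k\in J}s_ku_k\le C\mathcal E' .
\end{equation}

During $J$, all four lifted orbits are within $\delta_0$ of the lifted orbit of the shadow of $z^{11}$. In exponential charts along that orbit, set $\xi_k:=\hat z^{11}_k-\hat z^{12}_k-\hat z^{21}_k+\hat z^{22}_k$. For a $C^2$ map $\Phi$, the mean value formula gives
\begin{equation}\label{mv}
\Phi(\hat z^{11}_k)-\Phi(\hat z^{12}_k)-\Phi(\hat z^{21}_k)+\Phi(\hat z^{22}_k)=\overline{D\Phi}\,\xi_k+O\big(\|D^2\Phi\|_\infty s_ku_k\big),
\end{equation}
where $\overline{D\Phi}$ is the average of $D\Phi$ on the segment from $\hat z_k^{12}$ to $\hat z_k^{11}$.

Take $\Phi=\hat f$. We get $\xi_{k+1}=\hat A_k\xi_k+O(\delta_0|\xi_k|+s_ku_k)$, where $\hat A_k$ is the derivative along an orbit of the lifted hyperbolic set. Solve the stable component forward from time $t$, and the unstable component backward from time $t'-1$. With a constant $C_0$ independent of $\delta_0$, this yields
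\[
\max_J|\xi_k|\le C_0\Big(|\xi_t|+|\xi_{t'-1}|+\delta_0\max_J|\xi_k|+\max_Js_ku_k\Big).
\]
We may assume that $C_0\delta_0\le1/2$. Since $|\xi_t|\le Cu_t$ and $|\xi_{t'-1}|\le Cs_{t'-1}$, \eqref{su} gives $\max_J|\xi_k|\le C\mathcal E'$.

The time $t$ begins a good block. By (G1), the first two derivatives of $V_k$ are at most $C\sigma^{-2}(1+|k-t|)$. For $k\in J$, apply \eqref{mv} with $\Phi=V_k$. For $k<t$, pair the four terms using $u_k\le C\theta^{t-k}u_t$. For $k\ge t'$, pair them using $s_k\le C\theta^{k-t'}s_{t'-1}$. The sum in the lemma is then at most $C\sigma^{-2}|J|^2\mathcal E'$.

Finally, write $|J|=B(j-i)+\ell$, so that $\mathcal E(J)=e^{-(\lambda_*-4\eps)B(j-i)}\theta^\ell$. Since $(1+\ell)^2\theta^\ell$ is bounded, the sum is at most
\[
C\sigma^{-2}B^2(j-i)^2e^{-(\lambda_*-8\eps)B(j-i)} .
\]
For small $\sigma$ this is at most $q^{j-i}$, because $B\ge(\log\sigma)^2$.
\end{proof}

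\subsection{Upper bound on the memory}

We use the covariance estimate of Dobrushin's theory, due to F\"ollmer \cite{Fo}. Consider a positive probability measure on $\{\pm1\}^{m+1}$. For $i\ne j$, let $\mathsf C_{ij}$ be the largest change that reversing spin $j$ can cause in the conditional probability that spin $i$ equals $1$, given all the others. Put $\mathsf C_{ii}:=0$. Let $\operatorname{osc}_i\Phi$ be the largest change in a function $\Phi$ caused by reversing spin $i$. If $\max_i\sum_j\mathsf C_{ij}<1$, then
\begin{equation}\label{foll}
|\Cov(\Phi,\Psi)|\le\sum_{i,j}\operatorname{osc}_i\Phi\,\Big(\sum_{k\ge0}\mathsf C^k\Big)_{ij}\operatorname{osc}_j\Psi .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\rho,\rho'\in\mathcal P_L$ be supported in $U$, and let $F$ be $1$-Lipschitz. Write $\zeta$ for the function on $\Omega$ given by the $\zeta_W$. On $\Omega^2$ define the measure $\mathsf P:=(Z_n\mathfrak m)\otimes(Z_n\mathfrak m)$ and the functions
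\[
\Phi(z,z'):=\zeta(z)\zeta(z')\big(\rho(z)\rho'(z')-\rho'(z)\rho(z')\big),\qquad\Psi(z,z'):=F(z_n)-F(z_n').
\]
By \eqref{disint},
\begin{equation}\label{det}
N_n^\rho N_n^{\rho'}\big(\pi_n^\rho(F)-\pi_n^{\rho'}(F)\big)=\frac12\int\Phi\Psi\,d\mathsf P .
\end{equation}

The cuts of a pair $(z,z')$ are the blocks of $\mathcal G_n$ on which both points have the true code. Let $\mathcal A\subset\Omega^2$ be the set of pairs with a given family of $m$ cuts. The group $\{\pm1\}^{m+1}$ acts on $\mathcal A$, up to null sets. Its element $\omega$ exchanges the symbols of $z$ and $z'$ on each stretch $i$ with $\omega_i=-1$. The tiles are exchanged together with stretch $0$, which contains the times up to $k_0$ once $B>k_0$. The new codes are admissible and have the same cuts. The element $(-1,\dots,-1)$ simply interchanges $z$ and $z'$.

Write $(z^\omega,z'^\omega)$ for the image of $(z,z')$. The Jacobian of $\omega$ with respect to $\mathsf P$ is $e^{\mathcal H(\omega)}$, where
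\[
\mathcal H(\omega):=\sum_{k\ge0}\Big(V_k(\hat z^\omega_k)+V_k(\hat z'^\omega_k)-V_k(\hat z_k)-V_k(\hat z'_k)\Big).
\]
Indeed, for the exchange of everything after one cut this is (F4), applied to both points. These exchanges and the interchange of $z$ with $z'$ generate the group.

Consequently, in $\int_{\mathcal A}\Phi\Psi\,d\mathsf P$ we may replace the integrand by the expectation of $(\Phi\Psi)(z^\omega,z'^\omega)$ under the spin measure proportional to $e^{\mathcal H(\omega)}$. Reversing all spins preserves $\mathcal H$ and changes the sign of $\Phi$. So $\Phi$ has mean zero, and this expectation is a covariance.

Apply Lemma~\ref{lem:four} to each member of the pair. The second difference of $\mathcal H$ in spins $i$ and $j$ is at most $2q^{|i-j|}$ in absolute value. The logistic function has slope at most $1/4$, so $\mathsf C_{ij}\le q^{|i-j|}$. For small $\sigma$ we have $5q\le e^{-(\lambda_*-10\eps)B}<1$. Since $\sum_j\mathsf C_{ij}(5q)^{-|i-j|}\le1/2$, we obtain
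\[
\Big(\sum_{k\ge0}\mathsf C^k\Big)_{ij}\le2(5q)^{|i-j|}.
\]

By Lemma~\ref{lem:contr}, reversing spin $i\ge1$ moves the initial points within their tiles by at most $Cq^i$. Likewise, reversing spin $j<m$ moves the points at time $n$ by at most $Cq^{m-j}$. As $\Phi$ and $\Psi$ are bounded, $\operatorname{osc}_i\Phi\le C_Lq^i$ and $\operatorname{osc}_j\Psi\le Cq^{m-j}$ for all $i,j$. Since $i+|i-j|+(m-j)\ge m$, \eqref{foll} gives
\begin{equation}\label{key}
\Big|\int_{\mathcal A}\Phi\Psi\,d\mathsf P\Big|\le C_Ln^2(5q)^m\,\mathsf P(\mathcal A).
\end{equation}

It remains to sum over the families of cuts. If neither point of a pair lies in $\Omega_n'$, then $m\ge(1-4\eps)n/B$. The other pairs are controlled by Lemma~\ref{lem:ld}. Apply Lemma~\ref{lem:info} with $Q_n=\int Z_n\,d\mathfrak m/\mathfrak m(\Omega)$, and use Pesin's formula. For small $\sigma$, almost surely
\[
\int Z_n\,d\mathfrak m\le Z_n(x_0)e^{-(\chi-\eps)n}\qquad\text{for all large }n .
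\]
Combining these facts with \eqref{evid}, \eqref{det} and \eqref{key}, we find that almost surely, for all large $n$,
\[
\Delta_n\le C_Ln^2e^{4\eps n}\Big(e^{-(\lambda_*-10\eps)(1-4\eps)n}+e^{-\lambda_*n}\Big).
\]
Thus $\gamma^-\ge(\lambda_*-10\eps)(1-4\eps)-4\eps$ for all $\sigma$ below a threshold that depends on $\eps$ but not on $L$. Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

\end{document}
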